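# Exact contraction rates and adaptive credible regions for level sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the level sets $\{f=c\}$ of an $\alpha$-smooth signal on $[0,1]^d$, $d\ge2$, observed in Gaussian white noise. Li and Ghosal derived posterior contraction rates and credible regions for these sets from bounds in the $L^\infty$-distance. We improve both results. First, we construct one prior, free of the smoothness, the level and the sample size, which keeps their Hausdorff rate and removes the logarithm from their Lebesgue rate at all regular levels at once. The new rate is minimax, and the spike-and-slab prior provably misses it. Second, in every dimension we construct a credible region which has frequentist coverage over a whole ball of smoothness $\alpha_0$ and whose Lebesgue diameter adapts to the unknown $\alpha\ge\alpha_0$. No self-similarity is assumed. At a regular level the diameter has order $n^{-\alpha/(2\alpha+d)}+n^{-2\alpha_0/(4\alpha_0+d+1)}$, and we prove that this is optimal. Honest adaptation is therefore possible exactly when $\alpha\le 2d\alpha_0/(d+1)$. Both results extend to irregular levels under a margin condition.

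**Keywords and phrases:** Level sets, posterior contraction, adaptation, credible region, honest coverage.

## 1. Introduction

The level set of a function $f$ on $[0,1]^d$ at height $c$ is $\mathcal L_c(f)=\{x:f(x)=c\}$. Such sets arise as cluster boundaries and as decision boundaries. Two of them are usually compared by the Hausdorff distance, or by the Lebesgue distance, which is the volume of $\{f\ge c\}\triangle\{g\ge c\}$. Rates in the second distance depend on the smoothness $\alpha$ and on a margin exponent $\nu$, for which the volume of $\{|f-c|\le t\}$ is $O(t^\nu)$.

Frequentist estimation of level sets was studied by Tsybakov [26], Cuevas et al. [7], Willett and Nowak [27] and Singh et al. [24], among others. For densities of known smoothness, the excess-mass bound of Rigollet and Vert [21] gives the Lebesgue rate $n^{-\nu\alpha/(2\alpha+d)}$. The logarithm in their own bounds for this distance comes from allowing a flat part at height $c$, which we exclude. In classification, where the level is fixed, aggregation gives adaptation without a logarithmic loss when $\alpha\nu<d$; see Lecué [14], and Zhang et al. [28] for a recent adversarial version. Confidence regions were constructed by Mammen and Polonik [17], Chen et al. [5] and Qiao and Polonik [19]. These regions are built for a given bandwidth and are not designed to adapt to the smoothness.

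The Bayesian theory began with Gayraud and Rousseau [10]. The work closest to ours is Li and Ghosal [15]. In the white noise model, their Theorem 3.1 gives the adaptive Lebesgue rate $(n/\log n)^{-\nu\alpha/(2\alpha+d)}$, and a similar Hausdorff rate, for the spike-and-slab prior of Hoffmann et al. [12]. Their Theorem 4.1 gives credible regions with coverage for $d\in\{2,3\}$ and known $\alpha>d$. At a regular level these regions have size $n^{-\alpha/(2\alpha+d)}(\log n)^{d/2}$. They leave regions of adaptive size open.

Their method transfers bounds on $\|f-f_0\|_\infty$ to level sets, and such bounds are now known for other priors too (Castillo and Ročková [4], Naulet [18]). The transfer has two limits. It always produces a logarithm. It also cannot give adaptive regions over a full smoothness ball, because honest $L^\infty$-bands do not adapt (Low [16]) unless the ball is restricted, for instance by self-similarity (Ray [20]). For the Lebesgue distance we get past both limits.

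1. Theorem 3.1 retains the rates in Theorem 3.1 of [15] and adds the exact adaptive rate $n^{-\nu\alpha/(2\alpha+d)}$. This rate holds at regular levels for every $\alpha>1$, including the range $\alpha\ge d$ not reached by the aggregation bounds. Under the margin condition alone it holds in a range that includes $\alpha\nu\le1$. One posterior serves all levels. Theorem 3.2 shows that the rate is minimax and that the logarithm cannot be removed for the prior of [15].
2. Theorems 4.1 and 4.2 determine the smallest Lebesgue diameter of a region that is honest over a ball of smoothness $\alpha_0$, and attain it with a credible region. Adaptation is possible exactly for $\alpha\le 2d\alpha_0/(d+s)$, where $s=\min(1,\alpha_0\nu)$. In the Hausdorff distance no adaptation is possible.

The starting point is that only the error of $f$ in a thin tube around the level set matters. Our prior charges a set of wavelet coefficients by the size of the dyadic tree it spans. For $d\ge2$, the coefficients along a tube then cost a constant each, while an isolated coefficient costs about $\log n$.

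Several ingredients are borrowed. Charging a tree by its number of nodes goes back to Donoho [8], and dyadic trees were used for level sets in [27]. Gao and Zhou [9] removed logarithms from $L^2$-contraction rates by letting coefficients share a scale. Schmidt-Hieber [23] showed that large coefficients must be held down if an estimator is to be exact in both integrated and uniform loss. Peeling the margin is as in Audibert and Tsybakov [1] and [21]. Unbiased estimation of squared bias underlies the $L^2$-regions of Robins and van der Vaart [22], Bull and Nickl [3] and Szabó et al. [25], for which the adaptation range is $[\alpha_0,2\alpha_0]$. Our lower bounds use Assouad's and Ingster's methods [13].

We treat only the white noise model. Section 2 contains the preliminaries, Section 3 the contraction rates, and Section 4 the credible regions. All proofs are in Section 5.

## 2. Preliminaries

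### 2.1. Notations and definitions

Throughout, $d\ge2$ and $\lambda$ is Lebesgue measure on $[0,1]^d$. Let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha$. The Hölder ball $\mathcal H(\alpha,M)$ consists of the functions whose derivatives of order at most $\lfloor\alpha\rfloor$ are bounded by $M$, and whose derivatives of order $\lfloor\alpha\rfloor$ are $(\alpha-\lfloor\alpha\rfloor)$-Hölder with constant $M$. Put
$$\epsilon_n(\alpha)=n^{-\alpha/(2\alpha+d)},\qquad \bar\epsilon_n(\alpha)=(n/\log n)^{-\alpha/(2\alpha+d)}.$$
We drop the argument when it is $\alpha$. For a vector $v$, $\|v\|$ is the Euclidean norm and $\|v\|_S^2=\sum_{k\in S}v_k^2$.

In the upper bounds, constants (including those in $\lesssim$ and $\asymp$) depend only on $d$, the wavelet basis, the parameters of the smoothness balls, and the constants in the conditions below. The same applies to the phrase "for large $n$".

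### 2.2. Level sets

Write $\mathrm{Haus}_c(f,g)$ for the Hausdorff distance between $\mathcal L_c(f)$ and $\mathcal L_c(g)$, and let
$$\mathrm{Leb}_c(f,g)=\lambda(\{f\ge c\}\triangle\{g\ge c\}),\qquad G_t(f)=\{x:|f(x)-c|\le t\}.$$
For the true function $f_0\in\mathcal H(\alpha,M)$ we abbreviate $G_t=G_t(f_0)$. The following two conditions are those of [15], up to the values of the constants.

**(A1)** There are $\delta_1,A_1,\nu_1>0$ such that $\mathrm{dist}(x,\mathcal L_{c'}(f_0))\le A_1|f_0(x)-c'|^{\nu_1}$ whenever $|c'-c|\le\delta_1$ and $|f_0(x)-c'|\le\delta_1$.

**(A1′)** There are $A_2,\nu>0$ such that $\lambda(G_t)\le A_2t^\nu$ for all $t>0$.

The exact rates hold under either of the next two conditions.

**(R)** The level is regular: $\alpha>1$ and $\|\nabla f_0\|\ge c_0$ on $G_{c_0}$ for some $c_0>0$. In this case we set $\nu=1$.

**(M)** Condition (A1′) holds with $\nu\lfloor\alpha\rfloor<1$ and $\nu\alpha<d$.

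In particular, (A1′) with $\alpha\nu\le1$ implies (M). The first lemma is a form of Lemmas 2.2 and 2.3 of [15].

**Lemma 2.1.** *Let $g$ be continuous and $\|g-f_0\|_\infty\le\delta$. Under (A1), $\mathrm{Haus}_c(g,f_0)\le A_1\delta^{\nu_1}$ if $\delta\le\delta_1$. Under (A1′), $\mathrm{Leb}_c(g,f_0)\le A_2\delta^\nu$.*

**Lemma 2.2.** *Assume (R). There is $\delta>0$ with the following property. If $g$ is continuously differentiable, and $g-f_0$ and its first partial derivatives are bounded by $\delta$, then*
$$\lambda(G_t(g)\cap I)\lesssim t\,(\mathrm{diam}\,I)^{d-1}$$
*for all $t>0$ and all axis-parallel boxes $I\subset[0,1]^d$. In particular, (A1′) holds with $\nu=1$.*

### 2.3. Wavelets and trees on $[0,1]^d$

We use the orthonormal tensor product basis $\{\Psi_{j,k}:j\ge J_0,\ k\in\mathcal K(j)\}$ of Cohen et al. [6], with $q\ge2$ continuous derivatives. The scaling functions are included in level $J_0$. An index $k\in\mathcal K(j)$ consists of a dyadic cube $Q_k$ of side $2^{-j}$ and one of at most $2^d$ types. Write $v\cdot\Psi_j=\sum_kv_k\Psi_{j,k}$ and $f=\sum_j\theta_j\cdot\Psi_j$. Partial sums over levels are denoted by $f_{<j}$, $f_{\le j}$ and $f_{>j}$. We need two standard facts [11, Section 4.3].

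**(W1)** The function $\Psi_{j,k}$ vanishes outside a box $I_{j,k}\subset[0,1]^d$ which contains $Q_k$ and has diameter $\lesssim2^{-j}$. Each point lies in a bounded number of boxes of a given level, and $\|D^r\Psi_{j,k}\|_\infty\lesssim2^{j(|r|+d/2)}$ for $|r|\le q$. Hence
$$\|D^r(v\cdot\Psi_j)\|_\infty\lesssim2^{j(|r|+d/2)}\|v\|_\infty,\qquad \int_G(v\cdot\Psi_j)^2\lesssim2^{jd}\sum_k\lambda(G\cap I_{j,k})v_k^2.\tag{1}$$

**(W2)** Let $\mathcal B(\alpha,M)=\{f:\|\theta_j\|_\infty\le M2^{-j(\alpha+d/2)}\text{ for all }j\}$. For $0<\alpha<q$ we have $\mathcal H(\alpha,M)\subset\mathcal B(\alpha,C_0M)$. If $\alpha$ is not an integer, also $\mathcal B(\alpha,M)\subset\mathcal H(\alpha,CM)$.

For each $j$, arrange the dyadic cubes of sides $1,\frac12,\dots,2^{-j}$ in a tree by inclusion, and attach each $k\in\mathcal K(j)$ as a leaf below $Q_k$. For $S\subset\mathcal K(j)$, let $\kappa(S)$ be the number of nodes in the union of the paths from the root to the elements of $S$. The function $\kappa$ is monotone and subadditive. It satisfies $\kappa(S)\ge|S|$ and $\kappa(\{k\})=j+2$.

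Each node has at most $2^d$ children, and a subtree is determined by listing the children of its nodes in breadth-first order. So at most $2^{2^dm}$ sets $S$ have $\kappa(S)=m$. With $a=2^d+2$, it follows that
$$\sum_{\varnothing\ne S\subset\mathcal K(j)}e^{-(a-1)\kappa(S)}\le\sum_{m\ge j+2}e^{-m}\le e^{-j}.\tag{2}$$

## 3. Posterior contraction rates for level sets

### 3.1. The model and the prior

We observe $dY=f\,dx+n^{-1/2}dW$ on $[0,1]^d$. Equivalently, we observe
$$Y_{j,k}=\theta_{j,k}+n^{-1/2}\xi_{j,k},$$
with independent standard normal $\xi_{j,k}$. The true signal $f_0$ has coefficients $\theta_{0,j,k}$, and $\mathrm P_0$ is the law of the data.

For $\ell\in\mathbb Z$, define the shell $Z_\ell=\{u\in\mathbb R:2^\ell\le|u|<2^{\ell+1}\}$. The measure
$$\mu(du)=\delta_0(du)+\frac{du}{|u|\log4}$$
gives mass one to the origin and to each shell. For $v\in\mathbb R^{\mathcal K(j)}$ put $S_\ell(v)=\{k:v_k\in Z_\ell\}$ and
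$$\mathrm{pen}(v)=\sum_{\ell:\,S_\ell(v)\ne\varnothing}\big\{5a\,\kappa(S_\ell(v))+|\ell|\big\}.$$
Under our prior $\Pi$ the levels $\theta_j$ are independent, with laws
$$\Pi_j(dv)\propto e^{-\mathrm{pen}(v)}\prod_{k\in\mathcal K(j)}\mu(dv_k).\tag{3}$$
Thus coefficients of similar size are encouraged to lie close together.

By (2), the total mass of the right side of (3) is at most $\prod_\ell(1+e^{-|\ell|-j})\le\exp(3e^{-j})$, and $v=0$ contributes one. So the prior is proper and $\Pi(\theta_j\ne0)\le3e^{-j}$. By the Borel–Cantelli lemma, prior draws, and hence posterior draws, are finite wavelet series. The posterior is a product over levels, and its $j$th factor depends only on $Y_j$.

### 3.2. Upper bounds

**Theorem 3.1.** *Let $0<\alpha<q$, $M>0$ and $\eta=1/(4\alpha+2d)$. For every $f_0\in\mathcal H(\alpha,M)$ there is a set $\mathcal F_n$ of functions such that*
$$\mathrm P_0\big(\Pi(\mathcal F_n\mid Y)\ge1-Cn^{-\eta}\big)\ge1-Cn^{-\eta},$$
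*and such that, for large $n$, all $f\in\mathcal F_n$ and every level $c$:*

*(i) if (A1) holds, then $\mathrm{Haus}_c(f,f_0)\lesssim(n/\log n)^{-\nu_1\alpha/(2\alpha+d)}$;*

*(ii) if (A1′) holds, then $\mathrm{Leb}_c(f,f_0)\lesssim(n/\log n)^{-\nu\alpha/(2\alpha+d)}$;*

*(iii) if (R) or (M) holds, then $\mathrm{Leb}_c(f,f_0)\lesssim n^{-\nu\alpha/(2\alpha+d)}$.*

Parts (i) and (ii) are the rates of [15, Theorem 3.1], and part (iii) is the improvement.

**Remark 3.1.** If $\alpha>d$, Sard's theorem and compactness show that almost every $c$ satisfies (R) for some $c_0$. So (iii) then holds at almost every level of every $f_0$, with a constant depending on the level. At irregular levels with $\nu\lfloor\alpha\rfloor\ge1$ or $\nu\alpha\ge d$, the only Lebesgue bound we prove is (ii).

### 3.3. Lower bounds

**Theorem 3.2.** *Fix $c$ and $0<\alpha<q$.*

*(i) Consider the functions in $\mathcal H(\alpha,M)$ that satisfy (R), where $\alpha>1$, or those that satisfy (A1′), where $\alpha\nu\le1$. For suitable values of $M$, $c_0$ and $A_2$, there is $\delta>0$ such that, over either class,*
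$$\inf_{\hat G}\sup_{f_0}\mathrm P_0\big(\lambda(\hat G\triangle\{f_0\ge c\})\ge\delta\epsilon_n^\nu\big)\to1.$$
*The infimum is over all set-valued estimators.*

*(ii) Let $\Pi'$ make the coefficients independent with laws $(1-\pi_j)\delta_0+\pi_jg$, where $g$ is a probability density. The weights may depend on $n$, and satisfy $\pi_j\le\min(1/2,C2^{-jd\beta})$ for some $\beta>3/2$. If $\alpha$ is not an integer, there are $\delta>0$ and a fixed $\alpha$-Hölder function $f_0$, satisfying (R) or (M) with $\nu=1$, such that*
$$\limsup_{n\to\infty}\mathrm E_0\,\Pi'\big(\mathrm{Leb}_c(f,f_0)\ge\delta\bar\epsilon_n\mid Y\big)\ge1/2.$$

Part (i) is the white noise analogue of known bounds [1, 21]. Part (ii) covers the prior of [15, Theorem 3.1]. So the Lebesgue rate obtained there is the true rate of that prior, but it is not the optimal rate.

## 4. Adaptive credible regions with assured coverage

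### 4.1. Construction and size

Fix a level $c$, a minimal smoothness $\alpha_0\in(0,q)$, a radius $M_0$, a number $\gamma$ with $1/\log n\le\gamma<1/2$, and a tuning constant $m_*\in\mathbb R$. The last two may depend on $n$. Let $\tilde f$ be the function whose coefficients are the marginal posterior medians. It is a finite wavelet series.

Posterior quantiles alone can be too small for honest coverage [25]. We therefore supplement them with an estimate of the signal near the fitted level set. For $j\ge J_0$ and $m\in\mathbb Z$, define
$$w^{j,m}_k=\lambda\big(I_{j,k}\cap G_{2^{-m}}(\tilde f_{<j})\big),\qquad \zeta_{j,m}=\frac{16}{\gamma}(1+|m-m_*|)^2(1+|j-m/\alpha_0|)^2,$$
$$U_{j,m}=2\sum_kw^{j,m}_k\Big(Y_{j,k}^2-\frac1n\Big)+\frac{8\zeta_{j,m}\|w^{j,m}\|}{n}.$$
The weights at level $j$ use only coarser levels, so no sample splitting is needed. Let $\mathbb F$ be the set of $f\in\mathcal B(\alpha_0,M_0)$ such that, for all $j$, $S\subset\mathcal K(j)$ and $m$,
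$$n\|Y_j-\theta_j\|_S^2\le4a\kappa(S)+4\log n,\qquad \sum_kw_k^{j,m}\theta_{j,k}^2\le U_{j,m}.\tag{4}$$

Let $R_\infty$ be the larger of the posterior $(1-\gamma/2)$-quantile of $\|f-\tilde f\|_\infty$ and the supremum of this quantity over $\mathbb F$, with $\sup\varnothing=0$. Define $R_L$ in the same way from $\mathrm{Leb}_c(f,\tilde f)$. These suprema are universally measurable, since (4) is a countable family of Borel constraints. The credible region is the collection of $c$-level sets of the members of
$$\mathbb C_\gamma=\{f\text{ continuous}:\|f-\tilde f\|_\infty\le R_\infty,\ \mathrm{Leb}_c(f,\tilde f)\le R_L\}.$$
Its diameters in $\mathrm{Haus}_c$ and $\mathrm{Leb}_c$ are denoted by $\mathrm{diam}_{\rm Haus}$ and $\mathrm{diam}_{\rm Leb}$. Finally, put
$$s=\min(1,\alpha_0\nu),\qquad \tau_n=n^{-2\alpha_0/(4\alpha_0+d+s)},\qquad \Lambda_n=1+|m_*-\log_2(1/\tau_n)|.$$

**Theorem 4.1.** *(i) We have $\Pi(\mathbb C_\gamma\mid Y)\ge1-\gamma$ and*
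$$\inf_{f_0\in\mathcal B(\alpha_0,M_0)}\mathrm P_0(f_0\in\mathbb C_\gamma)\ge1-\gamma-2/n.$$

*Now let $f_0\in\mathcal H(\alpha,M)$ with $\alpha_0\le\alpha<q$. For large $n$, the following hold with $\mathrm P_0$-probability at least $1-\gamma-Cn^{-\eta}$.*

*(ii) Under (A1), $\mathrm{diam}_{\rm Haus}(\mathbb C_\gamma)\lesssim\bar\epsilon_n(\alpha_0)^{\nu_1}$. Under (A1′), $\mathrm{diam}_{\rm Leb}(\mathbb C_\gamma)\lesssim\bar\epsilon_n(\alpha_0)^\nu$.*

*(iii) Under (R), or under (A1′) with $\alpha\nu\le1$ and $\nu<2$,*
$$\mathrm{diam}_{\rm Leb}(\mathbb C_\gamma)\lesssim\big(\epsilon_n(\alpha)+\gamma^{-1/2}\Lambda_n\tau_n\big)^\nu.$$

Coverage requires no condition on the geometry of the level set. To read (iii), note that
$$\tau_n\le\epsilon_n(\alpha)\iff\alpha\le\frac{2d\alpha_0}{d+s}.\tag{5}$$

**Remark 4.1.** Take $\gamma=1/\log n$ and $m_*=0$. The region then uses neither $\alpha$ nor $\nu$, and its credibility and coverage tend to one. In the setting of (iii), its Lebesgue diameter is $O(\epsilon_n(\alpha)^\nu)$ whenever the inequality in (5) is strict. If instead $\gamma$ is fixed and $m_*=\log_2(1/\tau_n)$, the diameter is $O((\epsilon_n(\alpha)+\tau_n)^\nu)$ throughout the range of (iii).

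**Remark 4.2.** Already for $\alpha=\alpha_0$, the theorem improves both diameters in [15, Theorem 4.1] and removes the restrictions $d\le3$ and $\alpha>d$. For $\alpha>\alpha_0$ the gain is polynomial. For example, let $d=2$, $\alpha_0=3$ and $\alpha=4$, with a regular level. The bound of [15], tuned to smoothness 3, is $n^{-3/8}\log n$. Ours is $n^{-2/5}$.

### 4.2. Optimality

Consider the function
$$f_*(x)=c+\mathrm{sign}(x_1-\tfrac12)\,|x_1-\tfrac12|^{1/\nu}.$$
It satisfies (A1′) and is $\alpha$-Hölder for all $\alpha\le1/\nu$. If $\nu\le1$, it satisfies (A1) with $\nu_1=\nu$. If $\nu=1$, it is linear and satisfies (R) for every $\alpha>1$.

**Theorem 4.2.** *Fix $\gamma<1/3$. Let $\nu=1$ or $\alpha_0\nu\le1$, and let $M_0$ be so large that $f_*\in\mathcal B(\alpha_0,M_0/2)$. Let $\mathbb C$ be any data-dependent set of continuous functions. Suppose that for every $f_0\in\mathcal B(\alpha_0,M_0)$, with $\mathrm P_0$-probability at least $1-\gamma$, some $f\in\mathbb C$ has the same sets $\{f=c\}$ and $\{f\ge c\}$ as $f_0$. Then there is $\delta>0$ such that, for large $n$, each of the events*
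$$\mathrm{diam}_{\rm Leb}(\mathbb C)\ge\delta\tau_n^\nu,\qquad \mathrm{diam}_{\rm Haus}(\mathbb C)\ge\delta\bar\epsilon_n(\alpha_0)^\nu$$
*has probability at least $1-3\gamma$ when $f_0=f_*$.*

Any member of an honest region can serve as an estimator. So, for $M_0$ large, Theorem 3.2(i) also bounds the worst-case Lebesgue diameter from below by a multiple of $\epsilon_n(\alpha)^\nu$. In the setting of Theorem 4.1(iii), the optimal order of the Lebesgue diameter is therefore $(\epsilon_n(\alpha)+\tau_n)^\nu$, and (5) is necessary and sufficient for honest adaptation. The Hausdorff diameter cannot adapt, and the bound in Theorem 4.1(ii) is sharp.

## 5. Proofs

*Proof of Lemma 2.1.* If $g(x)=c$, then $|f_0(x)-c|\le\delta$, so $x$ is within $A_1\delta^{\nu_1}$ of $\mathcal L_c(f_0)$. If $f_0(x)=c$, there are points $x_\pm$ within $A_1\delta^{\nu_1}$ of $x$ with $f_0(x_\pm)=c\pm\delta$. Then $g(x_-)\le c\le g(x_+)$, so $g$ takes the value $c$ on the segment joining them. The second claim follows from
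$$\{g\ge c\}\triangle\{f_0\ge c\}\subset\{|g-f_0|\ge|f_0-c|\}.\tag{6}$$
$\square$

*Proof of Lemma 2.2.* For $t>c_0/3$ the bound is trivial, so let $t\le c_0/3$. Take $\delta=c_0/(3\sqrt d)$. Divide $[0,1]^d$ into a bounded number of cubes on which each $\partial_if_0$ oscillates by at most $\delta$.

If such a cube meets $G_t(g)$ at $x$, then $x\in G_{c_0}$. So $|\partial_if_0(x)|\ge3\delta$ for some $i$, and $|\partial_ig|\ge\delta$ on the whole cube. Within this cube, each line in direction $i$ meets $G_t(g)$ in length at most $2t/\delta$. Fubini's theorem gives the result. $\square$

In the proofs of the upper bounds, $J$ is the smallest level with $C_0M2^{-J(\alpha+d/2)}\le n^{-1/2}$. Then
$$\sqrt n\,\|\theta_{0,j}\|_\infty\le2^{(J-j)(\alpha+d/2)},\qquad 2^{-J\alpha}\asymp\frac{2^{Jd/2}}{\sqrt n}\asymp\epsilon_n.\tag{7}$$
For $j\le J$ and nonempty $S\subset\mathcal K(j)$ we also have
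$$\log n\asymp J+2\le(1+J-j)(j+2)\le(1+J-j)\kappa(S).\tag{8}$$

Since $\mathrm Ee^{\xi_{j,k}^2/4}=\sqrt2$, Markov's inequality gives
$$\mathrm P\big(\|\xi_j\|_S^2>4a\kappa(S)+4x\big)\le e^{-(a-1)\kappa(S)-x}.$$
By (2), the event
$$\|\xi_j\|_S^2\le4a\kappa(S)+4\log n\quad\text{for all }j\text{ and }S\tag{9}$$
has probability at least $1-2/n$. Likewise, the event
$$\|\xi_j\|_S^2\le4a\kappa(S)\quad\text{for all }j\ge J/2\text{ and all }S\tag{10}$$
has probability at least $1-2e^{-J/2}\ge1-Cn^{-\eta}$.

The next lemma bounds conditional prior masses from below, uniformly in the conditioning. Vectors indexed by a subset of $\mathcal K(j)$ are extended by zero.

**Lemma 5.1.** *For $S\subset\mathcal K(j)$, a Borel set $B\subset\mathbb R^S$, and any value $v''$ of the coordinates outside $S$,*
$$\Pi_j(B\mid v'')\ge2^{-|S|}\int_Be^{-\mathrm{pen}(v')}\,\mu^{\otimes S}(dv').$$

*Proof.* Suppose that $v_k=0$, and let $e_k$ be the $k$th unit vector. We claim that
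$$\int e^{-\{\mathrm{pen}(v+ue_k)-\mathrm{pen}(v)\}}\mu(du)\le2.\tag{11}$$
The origin contributes one. The shells not occupied by $v$ contribute at most $\sum_\ell e^{-5a-|\ell|}\le3e^{-5a}$.

For an occupied shell $Z_\ell$, the penalty increases by $5ar$, where the $r$th ancestor of $k$ is the first one that has an element of $S_\ell(v)$ below it. This ancestor has at most $2^{dr}$ leaves, and the sets $S_\ell(v)$ are disjoint. So at most $2^{dr}$ shells share a given $r\ge1$. The integral is therefore at most
$$1+3e^{-5a}+\sum_{r\ge1}(2^de^{-5a})^r\le2.$$

Applying (11) to one coordinate of $S$ at a time shows that the integral of $e^{-\{\mathrm{pen}(v'+v'')-\mathrm{pen}(v'')\}}$ over $v'$ is at most $2^{|S|}$. By subadditivity of $\kappa$, the integrand is at least $e^{-\mathrm{pen}(v')}$. The lemma follows. $\square$

**Proposition 5.2.** *For a sufficiently large constant $C$, let $\mathcal F_n$ be the set of $f$ such that*

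*(P1) $\theta_j=0$ for $j>J$;*

*(P2) $\|\theta_j-\theta_{0,j}\|_\infty\le C\min\{\sqrt{(\log n)/n},\,2^{-j(\alpha+d/2)}\}$ for all $j$;*

*(P3) $n\|\theta_j-\theta_{0,j}\|_S^2\le C(1+J-j)^2\kappa(S)$ for all $j\le J$ and $S\subset\mathcal K(j)$.*

*On the events (9) and (10), $\Pi(\mathcal F_n^c\mid Y)\lesssim n^{-\eta}$.*

*Proof. Step 1: the error on a set of coordinates.* Fix $j\le J$ and a nonempty $S$. Put
$$L=1+J-j,\qquad \Gamma=\min(|S|,L)\,\{\kappa(S)+\log n\}.$$
Since $L\lesssim\log n$ and $|S|\le\kappa(S)$, we have $|S|L\lesssim\Gamma$.

Define $B=\prod_{k\in S}B_k$ as follows. If $|\theta_{0,j,k}|\le n^{-1/2}$, let $B_k=\{0\}$. Otherwise let $B_k$ be an interval of length $n^{-1/2}/2$ which contains $\theta_{0,j,k}$ and lies in the same shell. In the second case, (7) gives
$$\mu(B_k)\ge(6\sqrt n|\theta_{0,j,k}|)^{-1}\ge e^{-CL}.$$
Also by (7), a vector $v'\in B$ occupies $O(\min(|S|,L))$ shells, each with $|\ell|\lesssim\log n$. Thus $\mathrm{pen}(v')\lesssim\Gamma$, and Lemma 5.1 gives $\Pi_j(B\mid v'')\ge e^{-C\Gamma}$.

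Let $\Delta$ be the restriction of $\sqrt n(\theta_j-\theta_{0,j})$ to $S$. Given $v''$, the likelihood is proportional to $\exp(\langle\xi_j,\Delta\rangle-\|\Delta\|^2/2)$. This is always at most $\exp(\|\xi_j\|_S^2-\|\Delta\|^2/4)$. On $B$ we have $\|\Delta\|^2\le|S|$, so there it is at least $\exp(-\|\xi_j\|_S^2/2-|S|)$. On the event (9), Bayes' formula yields
$$\Pi(\|\Delta\|^2>x\mid Y,v'')\le e^{-x/4+C\Gamma}.$$
For $x=C'\Gamma$ with $C'$ large, this is at most $n^{-1}e^{-(a-1)\kappa(S)}$.

Integrate over $v''$, and sum over $S$ and $j$ using (2). With posterior probability at least $1-2/n$, we obtain $\|\Delta\|^2\le C'\Gamma$ for all $j\le J$ and all $S$. By (8), this gives (P3). For singletons it gives
$$n\|\theta_j-\theta_{0,j}\|_\infty^2\lesssim\log n,\qquad j\le J.\tag{12}$$

*Step 2: no oversized coefficients.* Let $j\ge J/2$. Call the shell $Z_\ell$ forbidden at level $j$ if $j>J$ or $2^\ell\ge4\|\theta_{0,j}\|_\infty$. For $u$ in a forbidden shell,
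$$nY_{j,k}u-\tfrac12nu^2\le\xi_{j,k}^2+n\theta_{0,j,k}u-\tfrac14nu^2\le\xi_{j,k}^2+1.$$
Indeed, $n\theta_{0,j,k}u-nu^2/4$ is at most $n\theta_{0,j,k}^2\le1$ if $j>J$, and is nonpositive if $|u|\ge4|\theta_{0,j,k}|$.

Suppose that $S_\ell(v)=S\ne\varnothing$. Setting the coordinates in $S$ to zero lowers the penalty by exactly $5a\kappa(S)+|\ell|$. Since $\mu(Z_\ell)=\mu(\{0\})$, comparison with these zeroed vectors gives, on the event (10),
$$\Pi(S_\ell(\theta_j)=S\mid Y)\le\exp\{-5a\kappa(S)-|\ell|+\|\xi_j\|_S^2+|S|\}\le e^{-(a-1)\kappa(S)-|\ell|}.$$
By (2), the posterior probability that some forbidden shell is occupied is at most $\sum_{j\ge J/2}3e^{-j}\lesssim n^{-\eta}$.

If no forbidden shell is occupied, then (P1) holds, and $\|\theta_j\|_\infty\le8\|\theta_{0,j}\|_\infty$ for all $j\ge J/2$. Together with (7) and (12), this gives (P2) for these $j$. For $j<J/2$, (P2) follows from (12), because $2^{-j(\alpha+d/2)}\gtrsim n^{-1/4}$. $\square$

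We now turn bounds of the form (P3) into bounds on tubes around the level set.

**Lemma 5.3.** *Let $v\in\mathbb R^{\mathcal K(j)}$ satisfy $\|v\|_S^2\le\sigma^2\kappa(S)$ for all $S$. For every $t>0$,*
$$\int_{G_t}(v\cdot\Psi_j)^2\lesssim\begin{cases}\sigma^22^{jd}\,t&\text{under (R)},\\ \sigma^22^{jd}\max(t,2^{-j\alpha})^\nu&\text{under (M)}.\end{cases}$$

*Proof.* Put $\omega_k=2^{jd}\lambda(G_t\cap I_{j,k})$, so that $\omega_k\lesssim1$. By (1), it suffices to bound $\sum_k\omega_kv_k^2$.

Assume (R). Lemma 2.2 gives $\omega_k\lesssim\min(1,2^jt)$. Let $S=\{k:\omega_k>0\}$. Since $f_0$ is Lipschitz, a cube of side $2^{-i}$ that is an ancestor of an element of $S$ lies in $G_{t+C2^{-i}}$. There are $O(2^{id}(t+2^{-i}))$ such cubes. Summing over $i\le j$ and using $d\ge2$, we get $\kappa(S)\lesssim2^{jd}(t+2^{-j})$. The first bound follows, because $(t+2^{-j})\min(1,2^jt)\le2t$.

Assume (M). We may suppose that $t\ge2^{-j\alpha}$. Put $p=\lfloor\alpha\rfloor$ and $b_k=\sup_{I_{j,k}}|f_0-c|$. Let $P_k$ be the Taylor polynomial of degree $p$ of $f_0-c$ at the centre of $Q_k$. We first show that
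$$\kappa(\{k:b_k\le u\})\lesssim2^{jd}u^\nu\qquad\text{for }u\ge t.\tag{13}$$
If $b_k\le u$, then $|P_k|\lesssim u$ on $Q_k$. By equivalence of norms on polynomials of degree $p$, we have $|P_k|\lesssim2^{rp}u$ on the ancestor of $Q_k$ of side $2^{r-j}$. On that cube,
$$|f_0-c|\lesssim2^{rp}u+2^{(r-j)\alpha}\lesssim2^{r\alpha}u.$$
By (A1′), there are $O(2^{(j-r)d}(2^{r\alpha}u)^\nu)$ such cubes. The sum over $r\ge0$ converges because $\alpha\nu<d$. This proves (13).

Next we bound $\omega_k$ when $b_k$ is large. Choose a constant $K\ge1$ with $|f_0-c-P_k|\le Kt$ on $I_{j,k}$. Then $|P_k|\le2Kt$ on $G_t\cap I_{j,k}$. If $b_k>4Kt$, we also have $\sup_{I_{j,k}}|P_k|\ge b_k/2>2Kt$. For $p=0$ this forces $\omega_k=0$, and (13) completes the proof.

For $p\ge1$ we use the inequality of Brudnyi and Ganzburg [2]. It states that, for a convex body $I\subset\mathbb R^d$, a subset $E$ of positive measure and a polynomial $P$ of degree at most $p$,
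$$\sup_I|P|\le\{4d\,\lambda(I)/\lambda(E)\}^p\sup_E|P|.$$
It gives $\omega_k\lesssim(t/b_k)^{1/p}$ whenever $b_k>4Kt$. Grouping the indices by the dyadic size of $b_k/t$ and applying (13), we obtain
$$\sum_k\omega_kv_k^2\lesssim\sigma^22^{jd}\sum_{i\ge0}2^{-i/p}(2^it)^\nu\lesssim\sigma^22^{jd}t^\nu,$$
since $\nu p<1$. $\square$

**Lemma 5.4.** *Assume (R) or (M), and let $f$ satisfy (P3). For integers $r\ge0$ put $u_r=(f-f_0)_{\le J-r}$. If $t\ge2^{r\alpha}\epsilon_n$, then*
$$\int_{G_t}u_r^2\lesssim t^\nu\epsilon_n^2(1+r)^22^{-rd}.$$

*Proof.* At level $j=J-r-i$, apply Lemma 5.3 with $\sigma\asymp(1+r+i)/\sqrt n$. By (7), $\max(t,2^{-j\alpha})\lesssim2^{i\alpha}t$. Under (M), Minkowski's inequality gives
$$\|u_r\|_{L^2(G_t)}\lesssim t^{\nu/2}\epsilon_n2^{-rd/2}\sum_{i\ge0}(1+r+i)2^{-i(d-\alpha\nu)/2}.$$
Under (R) the same bound holds with $d$ in place of $d-\alpha\nu$. In both cases the sum is $O(1+r)$. $\square$

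*Proof of Theorem 3.1.* Take $\mathcal F_n$ from Proposition 5.2. It does not depend on $c$. For $f\in\mathcal F_n$, (P2) and (1) give
$$\|f-f_0\|_\infty\lesssim\sum_j\min\{2^{jd/2}\sqrt{(\log n)/n},\,2^{-j\alpha}\}\lesssim\bar\epsilon_n.\tag{14}$$
Parts (i) and (ii) now follow from Lemma 2.1.

For (iii), put $t_r=K2^{r\alpha}\epsilon_n$. By (P2), the constant $K\ge1$ can be chosen so that $\|f-f_0-u_r\|_\infty\le t_r/2$ for all $r\ge0$. By (6), a point of the symmetric difference that lies in $G_{t_{r+1}}\setminus G_{t_r}$ satisfies $|u_r|\ge t_r/2$. Chebyshev's inequality and Lemma 5.4 give
$$\mathrm{Leb}_c(f,f_0)\le\lambda(G_{t_0})+\sum_{r\ge0}\frac4{t_r^2}\int_{G_{t_{r+1}}}u_r^2\lesssim\epsilon_n^\nu\sum_{r\ge0}(1+r)^22^{r(\alpha\nu-2\alpha-d)}.$$
The series converges, because $\nu=1$ under (R) and $\alpha\nu<d$ under (M). $\square$

*Proof of Theorem 3.2. Part (i).* Let $h=n^{-1/(2\alpha+d)}$. Let $\varphi$ be a radial $\alpha$-Hölder function with values in $[0,1]$, equal to one for $\|x\|\le1/4$ and to zero for $\|x\|\ge1/3$. For disjoint cubes of side $h$ with centres $z_1,\dots,z_N$, put
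$$f_\omega=g-h^\alpha\sum_k\omega_k\varphi\big((\cdot-z_k)/h\big),\qquad\omega\in\{0,1\}^N.$$
For both choices of $g$ below, these functions lie in a fixed Hölder ball.

For (R), take $g=c+x_1-\frac12$ and $N\asymp h^{1-d}$ cubes centred on the hyperplane $x_1=\frac12$. For large $n$ we have $\partial_1f_\omega\ge\frac12$. Changing $\omega_k$ changes $\{f_\omega\ge c\}$ within the $k$th cube by a volume $\gtrsim h^{d-1+\alpha}$.

For $\alpha\nu\le1$, take $g=c+h^\alpha/2+(x_1-h^{\alpha\nu})_+^{1/\nu}$ and $N\asymp h^{\alpha\nu-d}$ cubes in the slab $x_1\le h^{\alpha\nu}$. Let the radial profile of $\varphi$ be monotone, and let it cross $\frac12$ as $-\mathrm{sign}(u)|u|^{\min(1,1/\nu)}$ crosses zero. This is compatible with $\alpha$-smoothness, and $\{|\varphi-\frac12|\le t\}$ then has volume $O(t^\nu)$ for $t<\frac12$.

For $t<h^\alpha/2$, it follows that $\lambda(G_t(f_\omega))\lesssim Nh^d(t/h^\alpha)^\nu\lesssim t^\nu$. For larger $t$, we have $G_t(f_\omega)\subset\{x_1\le h^{\alpha\nu}+t^\nu\}$. So (A1′) holds uniformly. Changing $\omega_k$ changes $\{f_\omega\ge c\}$ within the $k$th cube by a volume $\gtrsim h^d$.

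In both cases the change is $\gtrsim\epsilon_n^\nu/N$. Given $\hat G$, let $\hat\omega_k$ be the value of $\omega_k$ that best matches $\hat G$ in the $k$th cube. Each wrong $\hat\omega_k$ contributes $\gtrsim\epsilon_n^\nu/N$ to the loss.

Draw $\omega$ uniformly. The data reduce to independent statistics $T_k\sim\mathrm N(\omega_k\|\varphi\|_2,1)$, and the $\omega_k$ are independent given the data. With probability tending to one, a fixed fraction of the $T_k$ lie in $[-1,1]$. For those $k$, both values of $\omega_k$ have conditional probability bounded away from zero. By Chebyshev's inequality, a fixed fraction of the $\hat\omega_k$ are wrong with probability tending to one, uniformly in $\hat G$. This proves (i).

*Part (ii).* Let $\psi$ be the interior univariate wavelet. For $j\ge j_1$, with $j_1$ fixed and large, let $\chi_j$ be a sum of $\asymp2^j$ interior translates $\psi(2^j\cdot-k)$ with disjoint supports. Then $\|\chi_j\|_\infty\asymp\|\chi_j\|_1\asymp1$. Constants lie in every univariate scaling space, so $x\mapsto\chi_j(x_2)$ has coefficients only at level $j$. They are $O(2^{-jd/2})$. For signs $\sigma=(\sigma_j)$ put
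$$f_\sigma(x)=c+x_1-\tfrac12+\delta'\sum_{j\ge j_1}\sigma_j2^{-j\alpha}\chi_j(x_2),$$
where $\delta'>0$ is so small that the last term is bounded by $\frac14$. By (W2), these functions lie in one Hölder ball. Since $\partial_1f_\sigma=1$, they satisfy (R) if $\alpha>1$, and (M) with $\nu=1$ if $\alpha<1$.

Put $b=\frac d2(\frac{2\beta}3-1)\log2>0$. Choose $j=j_n$ with $2^{-j\alpha}\asymp\bar\epsilon_n$ such that $n\|\theta_{0,j}\|_\infty^2\le bj$ whenever $f_0$ is one of the $f_\sigma$. The posterior odds of $\theta_{j,k}\ne0$ are at most $2\pi_je^{nY_{j,k}^2/2}$. Use $\min(1,x)\le x^{2/3}$ and the identity $\mathrm Ee^{(u+\xi)^2/3}=\sqrt3e^{u^2}$ for standard normal $\xi$. They give
$$\mathrm E_0\Pi'(\theta_j\ne0\mid Y)\lesssim2^{jd}\pi_j^{2/3}e^{bj}\lesssim e^{-bj}\to0.$$

Let $\sigma'$ be $\sigma$ with its $j$th sign reversed. Consider the law of a posterior draw, averaged over the data. It is a product over levels, and its factors under $f_\sigma$ and $f_{\sigma'}$ agree except at level $j$. At that level both are concentrated at zero up to $o(1)$. The two laws are therefore within $o(1)$ in total variation, uniformly in $\sigma$.

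On the other hand, $\mathrm{Leb}_c(f_\sigma,f_{\sigma'})=2\delta'2^{-j\alpha}\|\chi_j\|_1\ge2\delta\bar\epsilon_n$ for some $\delta>0$. Let $p_n(\sigma)$ be the expectation in the statement, with $f_0=f_\sigma$. The triangle inequality gives $p_n(\sigma)+p_n(\sigma')\ge1-o(1)$. For independent uniform signs, the reverse Fatou lemma yields $\mathrm E\limsup_np_n(\sigma)\ge\frac12$. So some fixed $\sigma$ has the required property. $\square$

*Proof of Theorem 4.1. Step 1: credibility and coverage.* Credibility follows from the two quantiles in the definition of $\mathbb C_\gamma$.

Fix $(j,m)$, and write $w=w^{j,m}$ and $\zeta=\zeta_{j,m}$. The vector $w$ is a function of $(Y_i)_{i<j}$, so it is independent of $Y_j$. Given $w$, the statistic $T=\sum_kw_k(Y_{j,k}^2-1/n)$ has mean $V=\sum_kw_k\theta_{0,j,k}^2$ and variance at most $4\|w\|V/n+2\|w\|^2/n^2$. By Chebyshev's inequality, with probability at least $1-1/\zeta$,
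$$|T-V|\le2\sqrt{\zeta\|w\|V/n}+\sqrt{2\zeta}\,\|w\|/n\le V/2+4\zeta\|w\|/n.$$
Since $\sum_{j,m}1/\zeta_{j,m}\le\gamma$, with probability at least $1-\gamma$ we have
$$V\le U_{j,m}\le3V+16\zeta\|w\|/n\qquad\text{for all }(j,m).\tag{15}$$
If $f_0\in\mathcal B(\alpha_0,M_0)$, then (9) and (15) imply that $f_0\in\mathbb F\subset\mathbb C_\gamma$. This proves (i).

From now on $f_0\in\mathcal H(\alpha,M)$, and we work on the events (9), (10) and (15). We take $n$ so large that $\Pi(\mathcal F_n^c\mid Y)<\gamma/2<1/4$.

*Step 2: the centre and the uniform radius.* By the definition of a median, the event $|\theta_{j,k}-\theta_{0,j,k}|\ge|\tilde\theta_{j,k}-\theta_{0,j,k}|$ has posterior probability at least $1/2$. Its intersection with $\mathcal F_n$ has posterior probability at least $1/4$. Hence
$$(\tilde\theta_{j,k}-\theta_{0,j,k})^2\le4\,\mathrm E^\Pi\big[(\theta_{j,k}-\theta_{0,j,k})^2\mathbf 1_{\mathcal F_n}\mid Y\big].$$
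So $\tilde f$ satisfies (P2) and (P3) with larger constants. It also satisfies (P1), because each coefficient above level $J$ is zero with posterior probability above $1/2$.

The bounds of Theorem 3.1 and (14) therefore apply to $\tilde f$. By the triangle inequality, they also apply to the two posterior quantiles. It remains to bound the two suprema over $\mathbb F$.

Let $f\in\mathbb F$. By (4) and (9),
$$n\|\theta_j-\theta_{0,j}\|_S^2\lesssim\kappa(S)+\log n\qquad\text{for all }j\text{ and }S.\tag{16}$$
By (8), $f$ satisfies (P3). Taking singletons in (16), and using $f\in\mathcal B(\alpha_0,M_0)$, we also get
$$\|\theta_j-\theta_{0,j}\|_\infty\lesssim\min\{\sqrt{(j+\log n)/n},\,2^{-j(\alpha_0+d/2)}\}.$$
Summing as in (14) gives $\|f-f_0\|_\infty\lesssim\bar\epsilon_n(\alpha_0)$. Thus every member of $\mathbb C_\gamma$ is within $O(\bar\epsilon_n(\alpha_0))$ of $f_0$ in the uniform norm. Part (ii) follows from Lemma 2.1.

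For (iii), put $\rho_n=\epsilon_n+\gamma^{-1/2}\Lambda_n\tau_n$. It suffices to show that $\mathrm{Leb}_c(f,f_0)\lesssim\rho_n^\nu$ uniformly over $f\in\mathbb F$.

*Step 3: the levels up to $J$.* Let $u$ be either $\tilde f-f_0$ or $f_{\le J}-f_0$. Lemma 5.4 with $r=0$, together with $\|(f_0)_{>J}\|_\infty\lesssim\epsilon_n$, gives $\int_{G_t}u^2\lesssim t^\nu\epsilon_n^2$ for $t\ge\epsilon_n$. Since $\nu<2$,
$$\lambda\{|u|\ge|f_0-c|/4\}\lesssim\lambda(G_{\epsilon_n})+\sum_{i\ge1}(2^i\epsilon_n)^{\nu-2}\epsilon_n^2\lesssim\epsilon_n^\nu.$$
Let $E$ be the union of these two exceptional sets. Outside $E$ we have $\frac34|f_0-c|<|\tilde f-c|<\frac54|f_0-c|$. Hence $G_t(\tilde f)\subset G_{2t}\cup E$, and
$$\lambda(G_t(\tilde f))\lesssim t^\nu\qquad\text{for }t\ge\epsilon_n.\tag{17}$$
By (6), a point of $\{f\ge c\}\triangle\{f_0\ge c\}$ outside $E$ satisfies $|f_{>J}|>\frac34|f_0-c|\ge\frac12|\tilde f-c|$. Therefore
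$$\mathrm{Leb}_c(f,f_0)\lesssim\epsilon_n^\nu+\lambda\{|f_{>J}|>|\tilde f-c|/2\}.\tag{18}$$

*Step 4: the levels above $J$.* Let $t=2^{-m}\ge\rho_n$. Since $f\in\mathcal B(\alpha_0,M_0)$, there is a constant $K$ such that
$$\sum_{j>m/\alpha_0+K}\|\theta_j\cdot\Psi_j\|_\infty\le t/8.\tag{19}$$
Consider $J<j\le m/\alpha_0+K$. By (P1), $\tilde f_{<j}=\tilde f$, so $w=w^{j,m}$ has entries $\lambda(I_{j,k}\cap G_t(\tilde f))$. By (17), $\sum_kw_k\lesssim t^\nu$. Put $\vartheta=(d+s)/(2\alpha_0)$, so that $\tau_n^{2+\vartheta}=1/n$. We claim that
$$2^{jd}\|w\|\lesssim t^{\nu-\vartheta}\,2^{(j-m/\alpha_0)d/2}.\tag{20}$$

If $s=\alpha_0\nu$, use $w_k\lesssim2^{-jd}$. This gives $2^{jd}\|w\|\lesssim t^{\nu/2}2^{jd/2}$, which is (20).

Otherwise (R) holds and $s=\nu=1$. By (P2) and (1), $\|\nabla(\tilde f-f_0)\|_\infty\lesssim(n/\log n)^{-(\alpha-1)/(2\alpha+d)}\to0$. So Lemma 2.2 applies to $\tilde f$ and gives $w_k\lesssim t2^{-j(d-1)}$. Hence
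$$2^{jd}\|w\|\lesssim t\,2^{j(d+1)/2}=t^{1-\vartheta}2^{(j-m/\alpha_0)(d+1)/2}.$$
This implies (20), because $j-m/\alpha_0\le K$.

The mean $V$ in (15) satisfies $2^{jd}V\lesssim t^\nu2^{-2j\alpha}$. Combining (1), (4), (15) and (20), we find
$$\int_{G_t(\tilde f)}(\theta_j\cdot\Psi_j)^2\lesssim2^{jd}U_{j,m}\lesssim t^\nu\Big\{2^{-2j\alpha}+\zeta_{j,m}\tau_n^2(\tau_n/t)^\vartheta2^{(j-m/\alpha_0)d/2}\Big\}.$$
Let $g_m$ be the sum of $\theta_j\cdot\Psi_j$ over $J<j\le m/\alpha_0+K$. By Minkowski's inequality and the definition of $\zeta_{j,m}$,
$$\|g_m\|_{L^2(G_t(\tilde f))}\lesssim t^{\nu/2}\big\{\epsilon_n+\gamma^{-1/2}(1+|m-m_*|)\,\tau_n(\tau_n/t)^{\vartheta/2}\big\}\lesssim t^{\nu/2}\rho_n.$$
The last step uses $t\ge\tau_n$ and $1+|m-m_*|\le\Lambda_n+\log_2(t/\tau_n)$.

Suppose that $t/2<|\tilde f(x)-c|\le t$ and $|f_{>J}(x)|>|\tilde f(x)-c|/2$. Then $|g_m(x)|>t/8$ by (19). Chebyshev's inequality and (17) now give
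$$\lambda\{|f_{>J}|>|\tilde f-c|/2\}\lesssim\lambda(G_{\rho_n}(\tilde f))+\sum_{m:\,2^{-m}\ge\rho_n}2^{-m(\nu-2)}\rho_n^2\lesssim\rho_n^\nu.$$
Together with (18), this proves (iii). $\square$

*Proof of Theorem 4.2.* Write $\mathrm P_*$ for the law of the data under $f_*$. Suppose that we have finitely many alternatives in $\mathcal B(\alpha_0,M_0)$ whose level sets are at distance at least $D$ from that of $f_*$. Suppose also that the average $\bar{\mathrm P}$ of their laws is within $\gamma$ of $\mathrm P_*$ in total variation.

The event that $\mathbb C$ covers some alternative has $\bar{\mathrm P}$-probability at least $1-\gamma$, and hence $\mathrm P_*$-probability at least $1-2\gamma$. So, with $\mathrm P_*$-probability at least $1-3\gamma$, the region covers both $f_*$ and an alternative. Its diameter is then at least $D$.

We construct such alternatives by adding to $f_*$ disjointly supported bumps $\pm bh^{\alpha_0}\varphi((\cdot-z_k)/h)$, where $\varphi$ is smooth and supported in $(-\frac12,\frac12)^d$. By (W2), they lie in $\mathcal B(\alpha_0,M_0)$ if the constant $b\in(0,1]$ is small.

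*Lebesgue distance.* Let $h=\tau_n^{1/\alpha_0}$ and $W=(bh^{\alpha_0}/2)^\nu$. Take a grid of cubes of side $h$ in $[0,1]^d$, with one layer centred on $x_1=\frac12$. Keep the cubes whose centres $z_k$ are within $W/2$ of this hyperplane. Their number is
$$N\asymp h^{-d}(h+W)\lesssim h^{s-d},$$
with constants free of $b$. Let $\varphi=\pm1$ on $[-\frac14,\frac14]\times D_\pm$, where $D_+$ and $D_-$ are two small disjoint closed cubes in $\mathbb R^{d-1}$. The alternatives are
$$f_\omega=f_*+bh^{\alpha_0}\sum_k\omega_k\varphi\big((\cdot-z_k)/h\big),\qquad\omega\in\{-1,1\}^N.$$

If $|x_1-z_{k,1}|\le\min(h/4,W/2)$, then $|f_*(x)-c|\le bh^{\alpha_0}/2$. For each such $x_1$, the function $f_\omega-c$ has opposite signs over the rescaled copies of $D_+$ and $D_-$, whereas $f_*$ takes the same value over both. Hence, for every $\omega$,
$$\mathrm{Leb}_c(f_\omega,f_*)\gtrsim Nh^{d-1}\min(h,W)\gtrsim W\asymp b^\nu\tau_n^\nu.$$
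The bumps are orthogonal, and $n^2h^{4\alpha_0+d+s}=1$. Therefore
$$\mathrm E_*\Big(\frac{d\bar{\mathrm P}}{d\mathrm P_*}\Big)^2=\cosh\big(nb^2h^{2\alpha_0+d}\|\varphi\|_2^2\big)^N\le\exp\big(Cb^4Nn^2h^{4\alpha_0+2d}\big)\le e^{C'b^4}.$$
For small $b$, the total variation distance is at most $\gamma$.

*Hausdorff distance.* Let $h=(n/\log n)^{-1/(2\alpha_0+d)}$, and take $0\le\varphi\le1$ with $\varphi(0)=1$. Choose $N\asymp h^{1-d}$ disjoint cubes of side $h$ with centres $z_k$ on the hyperplane $x_1=\frac12+(bh^{\alpha_0})^\nu$. The alternatives are
$$f_k=f_*-bh^{\alpha_0}\varphi\big((\cdot-z_k)/h\big),\qquad k=1,\dots,N.$$
Since $f_k(z_k)=c$, we have $\mathrm{Haus}_c(f_k,f_*)\ge b^\nu\bar\epsilon_n(\alpha_0)^\nu$. Finally,
$$\mathrm E_*\Big(\frac{d\bar{\mathrm P}}{d\mathrm P_*}\Big)^2-1=\frac{\exp(nb^2h^{2\alpha_0+d}\|\varphi\|_2^2)-1}{N}\le\frac{n^{b^2}}N.$$
Since $d\ge2$, this tends to zero for small $b$. $\square$
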